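# Polynomially Many High-Dimensional Second-Order Cones Suffice for Almost All 0/1 Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration bounds of primal-dual interior-point methods for second-order cone optimization depend on the number $N$ of cones in the formulation and not on their dimensions. We ask how small $N$ can be made for a 0/1 polytope in $\mathbf R^n$ when cones of any dimension are allowed. We show that almost every such polytope has an exact formulation with $n^{O(1)}$ cones, each of dimension at most $2^{n-1}+1$, although its linear and semidefinite formulations are known to have exponential size. More generally, for a random 0/1 polytope of density $p$, with $2^{-n/2}\le p\le 1/2$, the least $N$ is $(n/p)^{\Theta(1)}$ with high probability. In contrast, the perfect matching, travelling salesman and cut polytopes on $n$ nodes need $2^{\Omega(n)}$ cones, whatever their dimensions. The results concern numbers of cones and of iterations, not running time.

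**Keywords:** second-order cone optimization, extended formulations, 0/1 polytopes, self-scaled barriers, iteration bounds.

**AMS Subject Classification:** 90C22, 90C51, 52B12

## 1 Introduction

In second-order cone optimization (SOCO) one minimizes a linear function over an affine section of a product $\mathcal K=K^1\times\dots\times K^N$ of cones of the form

$$K=\{(\xi_1;\bar\xi)\in\mathbf R\times\mathbf R^{r-1}:\ \xi_1\ge\|\bar\xi\|\}.$$

The dimension $r\ge1$ may differ from factor to factor, and a linear inequality counts as a cone with $r=1$. A *formulation* of a convex set $Q$ with $N$ cones is a representation

$$Q=\Pi(\mathcal K\cap\mathcal L), \tag{1}$$

where $\mathcal L$ is an affine space and $\Pi$ an affine map. We write $N(Q)$ for the least possible $N$. Taking for $\mathcal K$ an orthant or a cone of positive semidefinite matrices gives the formulations of linear optimization (LO) and semidefinite optimization (SDO), respectively.

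Primal-dual interior-point methods need $O(\sqrt N\log(N/\epsilon))$ iterations for SOCO, whatever the dimensions of the cones [19, 21]. Bai, Wang and Roos [2] obtained this bound for small-update methods based on kernel functions, and $O(\sqrt N\log N\log(N/\epsilon))$ for large-update methods. They stress that treating a SOCO problem as an SDO problem gives a much worse bound. But $N$ is a property of the formulation. To compare the three classes of problems, one should compare $N(Q)$ with the size of the best LO or SDO formulation of the same set $Q$.

For LO and SDO much is known, starting with Yannakakis [29]. Rothvoss [23] showed by counting that some 0/1 polytopes have only exponentially large LO formulations, and Briët, Dadush and Pokutta [4] did the same for SDO. Averkov, Kaibel and Weltge [1] gave such bounds for almost all 0/1 polytopes. Exponential bounds for explicit polytopes were proved in [11, 24] for LO, in [9] for semidefinite blocks of fixed size, and recently for general SDO (see, e.g., [17, 22]).

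These results bound the total dimension of a SOCO formulation, but not $N$. The same holds for the counting argument for general cones in [5]. Fawzi [8] and Saunderson [25] found obstructions, based on neighborliness, that do not depend on the dimensions of the cones. As for upper bounds, every convex body in $\mathbf R^n$ has a self-concordant barrier with parameter $O(n)$ [20]; see [28] for a recent construction for spectrahedra. Such barriers are in general not self-scaled, so the methods of [2, 19, 21] do not apply to them.

In this paper we show that $N(Q)$ behaves very differently from the size of LO and SDO formulations. Call an affine function $F$, and the inequality $F\ge0$, *$k$-shallow* if $F$ is negative at no more than $k$ points of $\{0,1\}^n$.

**Theorem 1.1** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $k\ge1$ and $\emptyset\ne X\subseteq\{0,1\}^n$. Then there is a convex set $Q$ with $\operatorname{conv}X\subseteq Q\subseteq\operatorname{aff}X$ that satisfies all $k$-shallow inequalities valid for $X$ and has a formulation with at most $(nk)^C$ cones, each of dimension at most $2^{n-1}+1$. For $k=1$, $2n$ cones suffice.*

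Nothing is assumed here about the complexity of describing $X$. For a random set, all valid inequalities are shallow. This gives the upper bound in our main result.

**Theorem 1.2** *There are absolute constants $c_1,c_2>0$ with the following property. Let $2^{-n/2}\le p\le1/2$, let $X$ contain each point of $\{0,1\}^n$ independently with probability $p$, and let $P=\operatorname{conv}X$. With probability tending to $1$ as $n\to\infty$,*

$$(n/p)^{c_1}\le N(P)\le(n/p)^{c_2},$$

*whereas every SDO formulation of $P$ has order at least $2^{n/9}$. The upper bound is achieved with cones of dimension at most $2^{n-1}+1$.*

The statement on SDO follows from [1] and is included for comparison. The case $p=1/2$ is the uniform distribution on 0/1 polytopes. Thus almost every 0/1 polytope is the image of a section of a cone that has a self-scaled barrier with parameter $n^{O(1)}$. The total dimension is $2^nn^{O(1)}$, which is nearly linear in the $2^n$ bits needed to specify the polytope. It has to be exponential, since a second-order cone of dimension $r$ is a section of the semidefinite cone of order $r$.

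While typical polytopes need few cones, some of the best-known ones need many.

**Theorem 1.3** *Let $P$ be the perfect matching polytope ($n$ even), the travelling salesman polytope or the cut polytope of the complete graph on $n$ nodes. Then $N(P)\ge2^{\Omega(n)}$.*

We borrow several tools. The link between formulations and factorizations is from [12, 29]. The construction uses a positive definite kernel of Schoenberg's type [26], fingerprints [16, 27] and the LO formulation of a dynamic program [18]. The matrices in Lemma 3.1 are essentially the Hamming distance matrices of Hrubeš [14], whose nonnegative rank gives lower bounds on Boolean formula size. The lower bounds extend the hyperplane separation bound (see [24]), after a re-scaling in the spirit of [4, 5].

The paper is organized as follows. Section 2 collects facts on cones and factorizations. In Section 3 we factorize some functions of the Hamming distance. Section 4 contains the proof of Theorem 1.1 and a general lower bound. In Section 5 we derive Theorems 1.2 and 1.3 and the resulting iteration bound. Section 6 lists some open questions.

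We use the following notation. The indicator of a statement is $[\,\cdot\,]$, and that of a set $Y$ is $\mathbf 1_Y$. We put $f_+=\max(f,0)$ and $f_-=\max(-f,0)$. The Hamming distance is $d(x,u)$, and $d_u(x)=d(x,u)$, which is an affine function of $x$ on $\{0,1\}^n$. For matrices, $\langle W,S\rangle=\sum W_{ab}S_{ab}$.

## 2 Preliminaries

### 2.1 Algebraic properties of second-order cones

The cone $K$ is self-dual, and its proper faces are the origin and rays. Hence each face of $\mathcal K$ is, within its linear span, a product of at most $N$ second-order cones.

Let $e=(1;0;\dots;0)$ and $\det\xi=\xi_1^2-\|\bar\xi\|^2$. For each interior point $\zeta$ of $K$ there is a symmetric positive definite matrix $G$ such that

$$GK=K,\qquad G\zeta=e,\qquad \det(G\xi)=\det\xi/\det\zeta\quad\text{for all }\xi; \tag{2}$$

see [2, Appendix]. The unit element of $\mathcal K$ is also denoted by $e$.

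Clearly $N(Q)$ does not increase under affine images and affine sections. In particular, it does not increase when a polytope is replaced by one of its faces. The next lemma is a standard argument on chains of faces (cf. [12, 25]).

**Lemma 2.1** *Every polytope $P$ satisfies $N(P)\ge\frac12\dim P$.*

**Proof:** Take a chain of $\dim P+1$ nonempty faces of $P$. Their preimages in (1) are distinct faces of $\mathcal K\cap\mathcal L$. Each preimage is the intersection of $\mathcal L$ with the smallest face of $\mathcal K$ containing it, so we obtain a strictly increasing chain of faces of $\mathcal K$. Along such a chain each of the $N$ factors grows at most twice. □

### 2.2 Re-scaling the cone

**Lemma 2.2** *Let $\xi_a,\eta_b\in K$ be finitely many vectors with $\xi_a^T\eta_b\le1$ for all $a,b$. Then there are numbers $\lambda_a,\mu_b\in[0,1]$ and unit vectors $v_a,w_b$ such that*

$$\xi_a^T\eta_b=\tfrac12\lambda_a\mu_b\|v_a-w_b\|^2 .$$

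**Proof:** Suppose first that the convex hull of the $\xi_a$ misses the interior of $K$. Then all $\xi_a$ lie on one ray. Let $\xi^*$ be the longest, write $\xi_a=\lambda_a\xi^*$ and put $\mu_b=\eta_b^T\xi^*$. For $v_a$ and $w_b$ take two fixed orthogonal unit vectors.

Otherwise let $\zeta$ maximize $\det$ on the convex hull. With $G$ as in (2), replace $\xi_a$ by $G\xi_a$ and $\eta_b$ by $G^{-1}\eta_b$. The inner products are unchanged, and now $e$ is a maximizer.

Let $\lambda_a$ and $\mu_b$ be the first coordinates of $\xi_a$ and $\eta_b$. The derivative of $\det$ at $e$ in the direction $\xi_a-e$ is $2(\lambda_a-1)$, so $\lambda_a\le1$. Since $e$ lies in the convex hull, $\mu_b=e^T\eta_b\le1$. Write $\xi_a=\lambda_a(1;y_a)$ and $\eta_b=\mu_b(1;z_b)$ with $\|y_a\|,\|z_b\|\le1$. The vectors

$$v_a=\big(y_a;\sqrt{1-\|y_a\|^2};0\big),\qquad w_b=\big(-z_b;0;\sqrt{1-\|z_b\|^2}\big)$$

satisfy $\frac12\|v_a-w_b\|^2=1+y_a^Tz_b$, which proves the lemma. □

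### 2.3 Formulations and factorizations

**Definition 2.3** *A family of functions on a finite set $V$ has cost at most $N$ if there are a product $\mathcal K$ of at most $N$ second-order cones and a map $\xi:V\to\mathcal K$ such that each member of the family has the form $x\mapsto\eta^T\xi(x)$ with $\eta\in\mathcal K$.*

Note that one map $\xi$ must serve the whole family.

**Lemma 2.4**

*(i) The nonnegative combinations of members of several families have cost at most the sum of the costs of these families.*

*(ii) Multiplying all members of a family by one fixed nonnegative function does not increase the cost.*

*(iii) If a map $H$ on $V$ takes at most $m$ values, then the nonnegative functions of $H(x)$ have cost at most $m$.*

*In (i) and (ii) the given cones are used, and in (iii) the cones have dimension $1$.*

**Proof:** For (i) concatenate the maps $\xi$, and for (ii) multiply $\xi$ by the given function. For (iii) take $\xi(x)=([H(x)=h])_h$. □

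**Lemma 2.5** (cf. [12]) *Let $P=\operatorname{conv}V$ with $V$ finite. The affine functions that are nonnegative on $P$, restricted to $V$, have cost at most $N(P)+1$.*

**Proof:** Replacing $\mathcal K$ in (1) by its smallest face containing $\mathcal K\cap\mathcal L$, we may assume that $\mathcal L$ meets the interior of $\mathcal K$. If $F\ge0$ on $P$, conic duality gives $\eta\in\mathcal K$ and $\eta_0\ge0$ with $F(\Pi(\xi))=\eta^T\xi+\eta_0$ on $\mathcal L$. Choose a preimage in $\mathcal K\cap\mathcal L$ for each point of $V$ and append the coordinate $1$. □

## 3 Properties of the distance function $d_u(x)$

In this section all functions are defined on $\{0,1\}^n$, with $n\ge2$, and $u$ ranges over $\{0,1\}^n$.

### 3.1 Factorization of the truncated distance

The next lemma is the only source of cones of dimension greater than $1$ in our construction.

**Lemma 3.1** *The functions $(d_u-1)_+$, together with the functions $x_i$ and $1-x_i$, have cost at most $2n$, with cones of dimension $2^{n-1}+1$.*

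**Proof:** For $0\le\rho\le1$, the matrix $(\rho^{d(y,z)})$ indexed by $y,z\in\{0,1\}^{n-1}$ is a Kronecker power of $\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$, and hence positive semidefinite. The same then holds for the matrix with entries

$$\frac1{1+d(y,z)}=\int_0^1\rho^{d(y,z)}\,d\rho .$$

Its diagonal entries are $1$, so it is the Gram matrix of unit vectors $\phi(y)\in\mathbf R^{2^{n-1}}$.

Let $x_{-i}$ be $x$ with its $i$-th coordinate deleted. For $1\le i\le n$ and $b\in\{0,1\}$ define

$$\xi^{i,b}(x)=[x_i=b]\,(1;\phi(x_{-i})),\qquad \eta^{i,b}(u)=[u_i\ne b]\,(1;-\phi(u_{-i})).$$

These vectors belong to the second-order cone. If $x_i\ne u_i$, then $1+d(x_{-i},u_{-i})=d_u(x)$. Therefore

$$\sum_{i,b}\eta^{i,b}(u)^T\xi^{i,b}(x)=\sum_{i:\,x_i\ne u_i}\Big(1-\frac1{d_u(x)}\Big)=(d_u(x)-1)_+ .$$

Finally, $[x_i=b]=e^T\xi^{i,b}(x)$. □

### 3.2 Properties of the collision function

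Since $(d_u-1)_+=d_u-1+\mathbf 1_{\{u\}}$, Lemma 3.1 lets us repair an inequality that fails at the single point $u$. It uses up one unit of slack for each coordinate in which $x$ differs from $u$. A general shallow inequality offers only a small fraction $\delta$ of this, and we now adapt the lemma to that situation.

Fix $k\ge1$ and put

$$\ell=\lceil\log_2(nk)\rceil+1,\qquad \delta=\frac1{4\ell},\qquad D=\lceil\sqrt\ell\,\rceil,\qquad t=\Big\lceil\frac{\ell}{\log_2D}\Big\rceil .$$

Let $q$ be a prime with $4\ell^3\le q\le8\ell^3$. We have $2\le D\le\ell$, $t\le\ell$ and $(t+D)\log q=O(\ell)$. Hence

$$D^t\ge n,\qquad D/q\le\delta/t,\qquad q^{t+D}=(nk)^{O(1)}. \tag{3}$$

Give the coordinates $i$ distinct labels $\alpha(i)\in\{0,\dots,D-1\}^t$. For $\sigma\in\mathbf F_q^t$ define

$$h_\sigma(x)=\sum_{i=1}^nx_i\,\sigma_1^{\alpha_1(i)}\cdots\sigma_t^{\alpha_t(i)}\in\mathbf F_q,\qquad T_u(x)=\mathbf E_\sigma\,[h_\sigma(x)=h_\sigma(u)],$$

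where $\sigma$ is uniformly distributed. Obviously $T_u(u)=1$. The usual proof that $T_u(x)\le\delta$ for $x\ne u$ [27] can be turned into a factorization.

**Lemma 3.2** *The functions $d_u\,(\delta-T_u)$ have cost $(nk)^{O(1)}$, with cones of dimension $1$.*

**Proof:** We have $d_u(\delta-T_u)=\sum_i[x_i\ne u_i](\delta-T_u)$, so it suffices to treat one index $i$. Let $\alpha=\alpha(i)$, and regard $h_\sigma(x)$ as a formal polynomial in $\sigma$.

For $0\le r\le t$, let $c_r(x)$ be its coefficient of $\sigma_{r+1}^{\alpha_{r+1}}\cdots\sigma_t^{\alpha_t}$, which is a polynomial in $\sigma_1,\dots,\sigma_r$. Thus $c_0(x)=x_i$ and $c_t(x)=h_\sigma(x)$, and $c_{r-1}(x)$ is the coefficient of $\sigma_r^{\alpha_r}$ in $c_r(x)$.

Let $I_r$ indicate that $c_r(x)$ and $c_r(u)$ take the same value at $(\sigma_1,\dots,\sigma_r)$. If $x_i\ne u_i$ then $I_0=0$, and telescoping gives

$$\delta-T_u(x)=\sum_{r=1}^t\mathbf E_{\sigma_1,\dots,\sigma_{r-1}}\Big(\frac\delta t+I_{r-1}-\mathbf E_{\sigma_r}I_r\Big). \tag{4}$$

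Fix $r$ and $\sigma_1,\dots,\sigma_{r-1}$. We claim that the expression in parentheses is nonnegative. This is clear if $I_{r-1}=1$. If $I_{r-1}=0$, then $c_r(x)-c_r(u)$ is a nonzero polynomial in $\sigma_r$ of degree less than $D$. In that case $\mathbf E_{\sigma_r}I_r\le D/q\le\delta/t$, by (3).

After multiplication by $[x_i\ne u_i]$, this expression depends on $x$ only through $x_i$ and the $D$ coefficients of $c_r(x)$ as a polynomial in $\sigma_r$. These data take at most $2q^D$ values and do not involve $u$. By Lemma 2.4 the total cost is at most $2nt\,q^{t+D}$, which is $(nk)^{O(1)}$ by (3). □

**Corollary 3.3** *The functions*

$$\Gamma_u=\delta\,d_u-T_u+\mathbf 1_{\{u\}}$$

*have cost $(nk)^{O(1)}$, with cones of dimension at most $2^{n-1}+1$.*

**Proof:** Checking $x=u$ and $x\ne u$ separately, we find

$$\Gamma_u=d_u(\delta-T_u)+T_u\,(d_u-1)_+ .$$

Lemma 3.2 covers the first term. The second is a nonnegative combination of the functions $[h_\sigma(x)=c]\,(d_u-1)_+$, with $\sigma\in\mathbf F_q^t$ and $c\in\mathbf F_q$. By Lemmas 2.4 and 3.1 these have cost at most $2n\,q^{t+1}$. □

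## 4 Analysis of the number of cones

### 4.1 Estimates for a shallow inequality

Let $F$ be $k$-shallow and negative somewhere on $\{0,1\}^n$. We scale $F$ so that its minimum on the cube is $-1$. If $y$ is a minimizer, then

$$F(x)=a(Z(x))-1,\qquad Z(x)=\{i:x_i\ne y_i\},\qquad a(Z)=\sum_{i\in Z}a_i, \tag{5}$$

with weights $a_i\ge0$.

**Lemma 4.1** *At most $2nk^2$ points of the cube satisfy $F(x)<1$. If $F(u)<0$ and $F(x)\ge1$, then $F(x)\ge\delta\,d_u(x)$.*

**Proof:** Call a set $Z$ *light* if $a(Z)<1$. There are at most $k$ light sets. Subsets of light sets are light, so a light set has at most $\lambda=\log_2k$ elements.

Scan an arbitrary set $Z$ in increasing order, and close a block as soon as its weight is at least $1$. This splits $Z$ into at most $a(Z)$ blocks and a light remainder. Each block is a light set together with one further element.

If $a(Z)<2$, there is at most one block. The number of such sets is therefore at most $k+nk^2\le2nk^2$.

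The splitting also gives $|Z|\le(\lambda+1)a(Z)+\lambda$. For $u$ and $x$ as in the lemma we obtain

$$d_u(x)\le|Z(x)|+|Z(u)|\le(\lambda+1)(F(x)+1)+2\lambda\le(4\lambda+2)F(x)\le4\ell F(x).\qquad\square$$

For a prime $m$, we partition the cube into *classes modulo $m$* according to the residue of $\sum_i2^{i-1}x_i$.

**Lemma 4.2** *Among the first $2n^2k^3$ primes there is a prime $m$ with the following property. If $F(u)<0$, then $F(x)\ge\delta\,d_u(x)$ for every other point $x$ in the class of $u$ modulo $m$.*

**Proof:** By Lemma 4.1 there are at most $2nk^3$ pairs $u\ne x$ with $F(u)<0$ and $F(x)<1$. For each pair, $\sum_i2^{i-1}(x_i-u_i)$ is a nonzero integer of absolute value below $2^n$, so it has fewer than $n$ prime divisors. Hence one of the first $2n^2k^3$ primes divides none of these integers. For this prime the second part of Lemma 4.1 applies. □

### 4.2 Construction of the formulation

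**Theorem 4.3** *Let $n\ge2$ and $k\ge1$. The functions $F_+$ on $\{0,1\}^n$, where $F$ ranges over all $k$-shallow affine functions, have cost $(nk)^{O(1)}$, with cones of dimension at most $2^{n-1}+1$. For $k=1$ the cost is at most $2n$.*

**Proof:** Let $m$ range over the first $2n^2k^3$ primes, all of which are $(nk)^{O(1)}$, and let $Y$ range over the classes modulo $m$. For each pair $(m,Y)$ we take the following families.

(a) The functions $\mathbf 1_YA$, with $A$ affine and nonnegative on $Y$.

(b) For each $\sigma\in\mathbf F_q^t$ and $c\in\mathbf F_q$, the functions $\mathbf 1_{Y'}A$, with $A$ affine and nonnegative on $Y'=\{x\in Y:h_\sigma(x)=c\}$.

(c) The functions $\mathbf 1_Y\Gamma_u$, with $u\in\{0,1\}^n$.

By Lemma A.1, applied to the groups $\mathbf Z_m$ and $\mathbf Z_m\times\mathbf F_q$, each family in (a) or (b) has cost at most $2nmq$. By Corollary 3.3, each family in (c) has cost $(nk)^{O(1)}$. There are $(nk)^{O(1)}$ families, and they do not depend on $F$. It remains to write $F_+$ as a nonnegative combination of their members.

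If $F\ge0$ on the cube, the families (a) suffice. Otherwise scale $F$ as in (5) and choose $m$ by Lemma 4.2. We treat each class $Y$ modulo $m$ separately. If $F\ge0$ on $Y$, we again use (a).

In the remaining case $Y$ contains a point $u$ with $F(u)=-\theta$, where $0<\theta\le1$. By the choice of $m$, the function $F$ is positive on the rest of $Y$. The affine function $A=F-\theta\delta\,d_u$ is nonnegative on $Y\setminus\{u\}$, and $A(u)=-\theta$. On $Y$ we have

$$F_+=F+\theta\,\mathbf 1_{\{u\}}=\mathbf E_\sigma\Big(A+\theta\,[h_\sigma(x)=h_\sigma(u)]\Big)+\theta\,\Gamma_u. \tag{6}$$

The last term is covered by (c). Now fix $\sigma$ and a set $Y'$ as in (b). On $Y'$ the function in parentheses equals $A+\theta$ if $u\in Y'$, and $A$ otherwise. In both cases it is affine and nonnegative on $Y'$, so it is covered by (b). This proves the first statement.

Let $k=1$. If $F\ge0$ on the cube, then $F$ is a nonnegative combination of the functions $x_i$ and $1-x_i$. Otherwise all $a_i\ge1$ in (5), and

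$$F_+=(d_y-1)_++\sum_i(a_i-1)[x_i\ne y_i].$$

Lemma 3.1 gives the bound $2n$. □

**Proof of Theorem 1.1:** Let $\xi:\{0,1\}^n\to\mathcal K$ be the map provided by Theorem 4.3. The coordinate functions $x_i$ belong to the family, so there is a linear map $\Pi$ with $\Pi(\xi(x))=x$ for all $x$. Put

$$\mathcal L=\operatorname{aff}\{\xi(x):x\in X\},\qquad Q=\Pi(\mathcal K\cap\mathcal L).$$

Then $\operatorname{conv}X\subseteq Q\subseteq\operatorname{aff}X$.

Let $F\ge0$ be $k$-shallow and valid for $X$. Since $F=F_+$ on $X$, there is $\eta\in\mathcal K$ such that $F(\Pi(\zeta))=\eta^T\zeta$ for all $\zeta=\xi(x)$ with $x\in X$. Both sides are affine in $\zeta$, so the equality holds on $\mathcal L$. The right-hand side is nonnegative on $\mathcal K$, and hence $F\ge0$ on $Q$. □

Note that $\mathcal K$ and $\Pi$ depend only on $n$ and $k$. The set $X$ enters only through $\mathcal L$.

### 4.3 A lower bound independent of the dimensions

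A *rectangle* is a matrix $yz^T$, where $y$ and $z$ are 0/1 vectors. For a real matrix $W$, let $\omega(W)\ge0$ be the maximum of $\langle W,R\rangle$ over all rectangles $R$. By bilinearity, $y^TWz\le\omega(W)$ for all vectors $y,z$ with entries in $[0,1]$.

**Theorem 4.4** *Let $S$ be a nonnegative matrix with $m$ rows and columns in total and with largest entry $S_{\max}$. Suppose that its columns, as functions of the row index, have cost at most $N$. Then every matrix $W$ of the same size satisfies*

$$\langle W,S\rangle\le16\,N\ln(2m)\,S_{\max}\,\omega(W).$$

**Proof:** We may assume that $S_{\max}=1$. Then $S$ is a sum of at most $N$ matrices, one for each cone, with entries in $[0,1]$. By Lemma 2.2 each of them has the form $S'_{ab}=\frac12\lambda_a\mu_b\|v_a-w_b\|^2$.

Let $g$ be a standard Gaussian vector, and put $y_a=g^Tv_a$ and $z_b=g^Tw_b$. Then

$$S'_{ab}=\mathbf E\,\tfrac12\lambda_a\mu_b(y_a-z_b)^2 .$$

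Let $M$ be the largest of the $m$ numbers $|y_a|$ and $|z_b|$. Computing the area of a triangle gives

$$\tfrac12(y_a-z_b)^2=\iint_{-M\le\sigma<\tau\le M}\Big([y_a\le\sigma][z_b\ge\tau]+[y_a\ge\tau][z_b\le\sigma]\Big)\,d\sigma\,d\tau .$$

Multiply by $\lambda_a\mu_bW_{ab}$ and sum over $a,b$. Each of the two terms of the integrand contributes at most $\omega(W)$, and the domain has area $2M^2$. Thus

$$\langle W,S'\rangle\le4\,\omega(W)\,\mathbf EM^2 .$$

A standard normal variable $y$ satisfies $\mathbf E\exp(y^2/4)=\sqrt2$. By Jensen's inequality, $\mathbf EM^2\le4\ln(\sqrt2\,m)$. Summing over the cones proves the theorem. □

## 5 Bounds for 0/1 polytopes

### 5.1 Complexity of random polytopes

We prove the three parts of Theorem 1.2 in turn.

*The upper bound.* Open half-spaces cut at most $2\sum_{i\le n}\binom{2^n-1}{i}\le2^{n^2+1}$ different subsets out of $\{0,1\}^n$ [7]. Put $k=\lceil2n^2/p\rceil$. The probability that $X$ misses one of these subsets having more than $k$ points is at most

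$$2^{n^2+1}(1-p)^k\le2^{n^2+1}\exp(-2n^2)\to0 .$$

Outside this event all inequalities valid for $X$ are $k$-shallow. Then $Q=P$ in Theorem 1.1, so $N(P)\le(nk)^C\le(n/p)^{c_2}$.

In this case we also have $\dim P=n$ for large $n$. Indeed, a hyperplane contains at most half of the cube, so one of its open sides contains at least $2^{n-2}>k$ points.

*The SDO bound.* By [1, Theorem 1], applied to 0/1 polytopes, at most $2^{O(n^2r^4)}$ such polytopes in $\mathbf R^n$ have an SDO formulation of order at most $r$. Since $p\le1/2$, each particular set $X$ has probability at most $(1-p)^{2^n}\le\exp(-2^{n/2})$. For $r=2^{n/9}$ the product of these two bounds tends to $0$.

*The lower bound.* If $1/p\le n$, Lemma 2.1 gives $N(P)\ge n/2\ge(n/p)^{1/3}$ for large $n$. So assume $1/p>n$. It then suffices to prove $N(P)\ge(1/p)^{\Omega(1)}$. We use a truncated noise operator as a test matrix; related Fourier arguments appear in [6, 17].

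Let $s=\lceil\frac{50}{49}\log_2(1/p)\rceil$. Then $s\to\infty$ and $s\le n$ for large $n$, and

$$2^{s/50}\le p\,2^s\le2^{s/50+1}.$$

Fix an $s$-dimensional face of the cube and identify its vertex set with $\{-1,1\}^s$. Let $X'$ be the part of $X$ in this face. Since $\operatorname{conv}X'$ is a face of $P$, we have $N(\operatorname{conv}X')\le N(P)$.

With probability tending to $1$, the number $M=|X'|$ lies between $2^{s/50-1}$ and $2^{s/50+2}$. Given $M$, the set $X'$ is uniformly distributed, so we may also assume the conclusion of Lemma A.2. As in that lemma, put

$$j=\lfloor s/10^4\rfloor,\qquad\gamma=2^{-j},\qquad B=\sum_{i\le j}\binom si\le2^{s/500}.$$

Let $Y$ be the set of all $y\in\{-1,1\}^s$ such that $x^Ty\le s/4$ for every $x\in X'$. By Hoeffding's inequality, the fraction of points outside $Y$ is at most $M\exp(-s/32)$. With $\chi_J(x)=\prod_{i\in J}x_i$, define

$$S_{xy}=\frac14-\frac{x^Ty}s,\qquad U(x,y)=\sum_{|J|\le j}2^{-|J|}\chi_J(x)\chi_J(y),\qquad W_{xy}=-\frac{U(x,y)}{M2^s}.$$

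The matrices $S$ and $W$ have rows $x\in X'$ and columns $y\in Y$. By Lemma 2.5, the columns of $S$ have cost at most $N(P)+1$.

For each $x$, the average of $U(x,y)\big(\frac14-x^Ty/s\big)$ over all $y\in\{-1,1\}^s$ equals $\frac14-\frac12$. The second factor is at most $5/4$ in absolute value, and $|U|\le B$. Since $\exp(-s/32)\le2^{-0.045s}$, we obtain for large $s$

$$\langle W,S\rangle\ge\frac14-\frac54\,BM\exp(-s/32)\ge\frac15 . \tag{7}$$

Next consider a rectangle with row set $X''$ and column set $Y''$. Let $v=\mathbf 1_{Y''}$, with Fourier coefficients $\hat v(J)=\mathbf E_y\,v(y)\chi_J(y)$, and put

$$f(x)=\mathbf E_y\,U(x,y)v(y)=\sum_{|J|\le j}2^{-|J|}\hat v(J)\chi_J(x).$$

By Parseval's identity, $\mathbf Ef^2\le1$. Without the restriction $|J|\le j$, the sum would equal

$$\mathbf E_y\,v(y)\prod_i\big(1+\tfrac12x_iy_i\big)\ge0 .$$

The omitted terms have $L^2$-norm at most $\gamma$, so $\mathbf Ef_-\le\gamma$. By Lemma A.2, the inner product of $W$ with the rectangle is

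$$-\frac1M\sum_{x\in X''}f(x)\le\frac1M\sum_{x\in X'}f_-(x)\le4\gamma .$$

Thus $\omega(W)\le4\gamma$. Theorem 4.4 and (7) now give $N(P)+1\ge\Omega(2^j/s)=(1/p)^{\Omega(1)}$. This completes the proof of Theorem 1.2. □

**Remark 5.1** Scaling rows and columns does not change the cost of a matrix. Hence Theorems 1.2 and 4.4 show that, for almost all 0/1 polytopes, the hyperplane separation bound $\langle W,S\rangle/(S_{\max}\,\omega(W))$ is $n^{O(1)}$ for every $W$ and every scaling of the vertex-facet slack matrix $S$. The LO formulations of these polytopes, whose size it is meant to estimate, are exponentially large.

### 5.2 Complexity of special polytopes

Theorem 1.1 also gives bounds that hold for every member of a class.

**Corollary 5.2** *Let $n\ge2$, $\emptyset\ne X\subseteq\{0,1\}^n$ and $P=\operatorname{conv}X$.*

*(i) If no two points outside $X$ are adjacent in the cube, then $n/2\le N(P)\le2n$, provided $\dim P=n$.*

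*(ii) If every $r$-dimensional face of the cube meets $X$, where $1\le r\le n$, then $N(P)\le n^{O(r)}$.*

*(iii) If $X$ is the set of bases of a sparse paving matroid, then $N(P)\le n^{O(1)}$.*

**Proof:** By (5), the cube vertices that violate a valid inequality correspond to a family of sets that is closed under taking subsets.

In case (i) this family has at most one member, so all valid inequalities are $1$-shallow. The lower bound is Lemma 2.1.

In case (ii) each member has fewer than $r$ elements, so we may take $k=(n+1)^{r-1}$.

In case (iii), let $r$ be the rank. Within the hyperplane $\sum x_i=r$, the base polytope is defined by $0\le x\le1$ and the inequalities $\sum_{i\in H}x_i\le r-1$ for the circuit-hyperplanes $H$. On this hyperplane the latter can be written as $d_u\ge2$, with $u$ the incidence vector of $H$. In this form they are $(n+1)$-shallow. □

Sets as in (ii) are said in [3] to have notch at most $r$. Part (i) applies, for $n\ge3$, to all $2^{2^{n-1}}$ polytopes obtained by deleting vertices of even weight from the cube. By the count in Section 5.1, most of these need SDO formulations of order $\Omega(2^{n/4}/\sqrt n)$.

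**Proof of Theorem 1.3:** Rothvoss [24] proves the following for all large $n$ in a fixed arithmetic progression. There are a submatrix $S$ of the odd-set slack matrix of the perfect matching polytope and a matrix $W$ with

$$\langle W,S\rangle=1,\qquad \omega(W)\le2^{-\Omega(n)}.$$

(His entries $-\infty$ sit at zeros of $S$ and may be replaced by a large negative number.) Here $S_{\max}\le n$, and $S$ has $2^{O(n\log n)}$ rows and columns. Lemma 2.5 and Theorem 4.4 give $N(P)\ge2^{\Omega(n)}$. The other even values of $n$ follow by passing to faces.

The travelling salesman polytope on $n$ nodes has a face that projects onto a perfect matching polytope on $\Omega(n)$ nodes [29]. So the bound carries over.

The cut polytope on $n+1$ nodes is affinely equivalent to $\operatorname{conv}\{aa^T:a\in\{0,1\}^n\}$. The numbers $S_{ab}=(1-a^Tb)^2$, with $a,b\in\{0,1\}^n$, are slacks of valid inequalities for this polytope [11]. Let $W_{ab}$ be $1$ if $a^Tb=0$, $-3^n$ if $a^Tb=1$, and $0$ otherwise. Then $\langle W,S\rangle=3^n$.

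Kaibel and Weltge [15] showed that a rectangle containing no pair with $a^Tb=1$ contains at most $2^n$ pairs with $a^Tb=0$. Hence $\omega(W)\le2^n$, and Theorem 4.4 gives $N(P)+1\ge\Omega\big((3/2)^n/n^3\big)$. □

### 5.3 Iteration bounds

The formulations above can be prepared so that the algorithm of [2] applies to them.

**Corollary 5.3** *For almost all 0/1 polytopes $P$ in $\mathbf R^n$ there are a formulation with $n^{O(1)}$ cones, of total dimension $2^nn^{O(1)}$, and a primal starting point with the following property. For each linear objective, with range $\Delta>0$ on $P$, and each $\epsilon\in(0,1/2)$, the small-update method of [2] finds a point of $P$ within $\epsilon\Delta$ of the optimal value in $n^{O(1)}\log(1/\epsilon)$ iterations.*

**Proof:** Take the formulation of Theorem 1.2. Add one inequality $e^T\xi\le R$, with $R$ so large that every vertex of $P$ keeps a preimage. Then pass to the smallest face of the cone that contains the feasible set. This set is now bounded and contains an interior point of the cone.

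Re-scale each factor by (2) so that the maximizer of $\sum_j\log\det\xi^j$ on the feasible set is $e$. Then $\mathcal L=e+L$ for a subspace $L$ orthogonal to $e$. We may replace the objective vector by its projection $c$ onto $L$. The points $e\pm c/(\sqrt2\|c\|)$ are feasible, so $\sqrt2\|c\|\le\Delta$.

With $\mu^0=2\Delta$, the pair $(e,\ c+\mu^0e)$ is strictly primal-dual feasible. The eigenvalues of $e+c/\mu^0$ are numbers $1+\beta_i$ with $\sum\beta_i^2\le1/4$. For the kernel function $\psi(t)=t+t^{-1}-2$, the proximity measure of [2] is therefore

$$\sum_i\psi\big(\sqrt{1+\beta_i}\big)\le\frac12 .$$

So the pair is an admissible starting point. With a constant threshold for this measure, the duality gap at the end of an outer iteration is $O(N\mu)$. The bound $O(\sqrt N\log(N/\epsilon))$ of [2, Section 5.2] now gives the result. □

For the same polytopes, the corresponding bound $O(\sqrt r\log(r/\epsilon))$ for an LO formulation with $r$ inequalities, or an SDO formulation of order $r$, is exponential in $n$ for every choice of formulation. This is a comparison of iteration bounds only. A single iteration in Corollary 5.3 involves exponentially many variables.

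## 6 Conclusions and remarks

We determined, up to a polynomial, how many second-order cones of unrestricted dimension a random 0/1 polytope of density $2^{-n/2}\le p\le1/2$ needs. At constant density this number is polynomial, so counting polytopes cannot give exponential lower bounds on it, as it does for LO and SDO. The explicit polytopes of Theorem 1.3 are exponentially harder in this respect than almost all others.

Several questions remain open. We did not try to optimize the exponent in Theorem 1.1, and we do not know whether $O(n)$ cones suffice for almost all 0/1 polytopes. It would also be interesting to know whether SOCO formulations of 0/1 polytopes can be superpolynomially smaller than LO formulations when size is measured by total dimension; a nearly quadratic gap between SDO and LO for other polytopes appears in [10]. Finally, one may look for classes of polytopes for which the Newton systems of our formulations can be solved implicitly in polynomial time.

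## A Some technical lemmas

**Lemma A.1** (cf. [18]) *Let $G$ be a finite abelian group, let $g_1,\dots,g_n,c\in G$, and let $Y=\{x\in\{0,1\}^n:\sum x_ig_i=c\}$. The functions $\mathbf 1_YA$, with $A$ affine and nonnegative on $Y$, have cost at most $2n|G|$, with cones of dimension $1$.*

**Proof:** We may assume that $Y\ne\emptyset$. Write $A(x)=a_0+\sum a_ix_i$ and $H_i(x)=\sum_{l\le i}x_lg_l$. For each value $g$ of $H_i$, let $\beta_i(g)$ be the minimum of $a_0+\sum_{l\le i}a_lx_l$ over all $x\in\{0,1\}^n$ with $H_i(x)=g$. Then $\beta_0(0)=a_0$ and $\beta_n(c)\ge0$. For $x\in Y$,

$$A(x)=\beta_n(c)+\sum_{i=1}^n\Big(\beta_{i-1}(H_{i-1}(x))+a_ix_i-\beta_i(H_i(x))\Big).$$

The $i$-th term is nonnegative by the definition of $\beta_i$, and it depends only on the pair $(H_{i-1}(x),x_i)$. Add $\beta_n(c)$ to the first term and apply Lemma 2.4. □

**Lemma A.2** *Let $j=\lfloor s/10^4\rfloor$ and $\gamma=2^{-j}$. Let $X'$ be a uniformly random subset of $\{-1,1\}^s$ of size $M\ge2^{s/50-1}$. With probability tending to $1$ as $s\to\infty$, uniformly in $M$, every multilinear polynomial $f$ of degree at most $j$ with $\mathbf Ef^2\le1$ satisfies*

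$$\frac1M\sum_{x\in X'}f_-(x)\le\mathbf Ef_-+3\gamma .$$

*Here $\mathbf E$ denotes the average over $\{-1,1\}^s$.*

**Proof:** The number of monomials is $B=\sum_{i\le j}\binom si$. The binary entropy of $10^{-4}$ is less than $1/500$, so $B\le2^{s/500}$. The coefficient vectors of our polynomials form the unit ball of $\mathbf R^B$, and $|f|$ is at most $\sqrt B$ times the norm of the coefficient vector.

This ball has a $(\gamma/\sqrt B)$-net with at most $(3\sqrt B/\gamma)^B$ points. Hoeffding's inequality holds also for sampling without replacement [13]. So for a fixed $f$ in the net, the average of $f_-$ over $X'$ exceeds $\mathbf Ef_-+\gamma$ with probability at most $\exp(-2M\gamma^2/B)$. We have

$$2M\gamma^2/B\ge2^{0.017s},\qquad B\ln(3\sqrt B/\gamma)=O(s\,2^{0.002s}).$$

Hence, with probability tending to $1$, this happens for no point of the net. Every other $f$ differs from a point of the net by at most $\gamma$ everywhere, which accounts for the remaining $2\gamma$. □
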